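# A SHARP LOCAL ITERATION BOUND FOR THE TWO-STEP INTERIOR POINT METHOD WITH A REUSED HKM OR NT MATRIX ON NONLINEAR SEMIDEFINITE PROGRAMS WITH NONUNIQUE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-step method of Yamakawa and Yamashita solves two Newton equations with one coefficient matrix. Its barrier parameter is the Karush-Kuhn-Tucker (KKT) residual raised to the power $1+\tau$. We determine its worst-case local rate, for the HKM and NT scalings, when nondegeneracy is weakened to the Mangasarian-Fromovitz condition. We assume Lipschitz second derivatives, strict complementarity, second-order sufficiency at the central multiplier, and a starting point near the end of the central path. For every $\tau\in(0,1)$ and every fixed number $\ell\ge2$ of solves per matrix, the residual converges Q-superlinearly and falls below $\epsilon$ within $(1+\tau+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations. This bound is attained, including its leading constant, on a linear problem with two variables and one redundant constraint, from a relatively open set of dual feasible block diagonal starting points. There the multipliers converge only sublinearly. Under the same assumptions, the method of Yamashita and Yabe, which recomputes the matrix, needs $O(\log\log(1/\epsilon))$ iterations.

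**Keywords:** Optimization, nonlinear semidefinite programming, primal-dual interior point method, simplified Newton method, degeneracy, lower bound

## 1. Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\quad X(x)\succeq0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are of class $C^2$, and $\mathbf S^p$ is the space of symmetric matrices of order $p$.

A globally convergent primal-dual interior point method for (1.1) is due to Yamashita, Yabe and Harada [12]. For the HRVW/KSH/M (HKM) and Nesterov-Todd (NT) scalings, Yamashita and Yabe [11] obtained superlinear convergence with two Newton steps per iteration. Yamakawa and Yamashita [10] found that the second step may reuse the matrix of the first, and obtained order $1+\tau$ for $\tau<1/2$. Okuno [7] treated Monteiro-Tsuchiya directions. These local results all assume nondegeneracy, which makes the Lagrange multiplier unique.

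One might expect that assumption to be removable. Okuno [8] constructed the central path under the Mangasarian-Fromovitz condition. Superlinear methods without nondegeneracy are known for linear SDP [5, 6] and for monotone variational inequalities [9]. For strictly complementary monotone linear complementarity problems, Gonzaga and Bonnans [2] reach order $\ell+1$ with $\ell$ solves per matrix.

We determine how much of the result of [10] survives. Let $R_k$ be the KKT residual of the $k$-th iterate, and let $K(\epsilon)$ be the first $k$ with $R_k\le\epsilon$. Fix $\tau\in(0,1)$, a number $\ell\ge2$ of solves per matrix, and the HKM or NT scaling. Under the assumptions listed in the abstract, we prove the following.

- With the reused matrix, $R_{k+1}/R_k\to0$ and
$$K(\epsilon)\le(1+\tau+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0) \tag{1.2}$$
(Theorem 4.1). With the recomputed matrix, $K(\epsilon)=O(\log\log(1/\epsilon))$ (Theorem 4.2).
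- Equality holds in (1.2) for an explicit linear SDP and an explicit set of starting points (Theorem 5.1). In those runs,
$$R_{k+1}/R_k\sim\big(\ell(\ell-1)(1+\tau)k\big)^{-1/(1+\tau)},$$
and the multipliers converge sublinearly.
- On that example, from suitable starting points, every sufficiently fast decreasing sequence of barrier parameters drives an intermediate point out of the interior of the cone (Theorem 5.2).

Thus reuse saves at most half the cost of an iteration, but can increase the iteration count exponentially. No fixed number of further solves improves the leading term of (1.2), and a larger $\tau$ makes it worse. We know of no earlier convergence rate or lower bound for the method of [10] without nondegeneracy.

Two earlier ideas lie behind the proof. Bonnans and Gonzaga [1] showed that iterates for linear complementarity problems approach the analytic center when convergence is not too fast; see also [3]. Kojima, Shida and Shindoh [4] gave an example suggesting that fast convergence in SDP requires ever better centering. We show that these effects compete here. Each solve moves the multiplier toward the center by an approximate gradient step of length $\mu_k/\mu_{k-1}$, while its distance from the center limits the decrease of the barrier parameter $\mu_k$. In the example, they balance when $\mu_k/\mu_{k-1}$ is of order $1/k$.

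Section 2 recalls the optimality conditions, and Section 3 states the algorithms. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes. Calculations for the two scalings are in the appendices.

Norms $\|\cdot\|$ are Euclidean or Frobenius norms, and $\langle U,U'\rangle=\operatorname{tr}(UU')$. The letter $C$ denotes positive constants that depend only on the problem and on the parameters $\kappa,\tau,\ell$. The same holds for the constants in $O(\cdot)$, and "small" means below a positive constant of this kind. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and $a_k\sim b_k$ if $a_k/b_k\to1$.

## 2. Preliminaries

### 2.1. Some operators

Let $J_g(x)$ be the Jacobian of $g$, let $\mathcal A(x):\mathbf R^n\to\mathbf S^p$ be the derivative of $X$, and let $\mathcal A^*(x)$ be its adjoint. Put $U\circ U':=(UU'+U'U)/2$. If $U\succ0$, the map $U'\mapsto U\circ U'$ is invertible.

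### 2.2. Optimality conditions

For $w=[x,y,Z]$, let $L(w):=f(x)-g(x)^\top y-\langle X(x),Z\rangle$. Following [10], fix $\kappa\ge0$ and set

$$r(w,\mu):=[\nabla_xL(w),\ g(x)+\kappa\mu y,\ X(x)\circ Z-\mu I],\qquad R(w):=\|r(w,0)\|.$$

A KKT point satisfies $R(w)=0$, $X(x)\succeq0$ and $Z\succeq0$. A point is *interior* if $X(x)\succ0$ and $Z\succ0$.

## 3. Two-Step Primal-Dual Interior Point Methods

### 3.1. Newton equation with a scaling

Write $X=X(x)$ and $\Delta X=\mathcal A(x)\Delta x$. The derivative of $r(\cdot,0)$ is

$$M_0(w)\Delta w=\big[\nabla^2_{xx}L(w)\Delta x-J_g(x)^\top\Delta y-\mathcal A^*(x)\Delta Z,\ \ J_g(x)\Delta x,\ \ X\circ\Delta Z+Z\circ\Delta X\big].$$

At an interior point, define

$$\mathcal HU:=\tfrac12(X^{-1}UZ+ZUX^{-1})\quad\text{(HKM)},\qquad \mathcal HU:=W^{-1}UW^{-1}\quad\text{(NT)},$$

where $W\succ0$ solves $WZW=X$. Scaling replaces $Z\circ\Delta X$ by $X\circ\mathcal H\Delta X$. The coefficient matrix of [10, (3.5), (3.6)] is therefore given by

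$$M(w,\mu)\Delta w:=M_0(w)\Delta w+[0,\ \kappa\mu\Delta y,\ \mathcal P\Delta X],\qquad \mathcal PU:=X\circ\mathcal HU-Z\circ U.$$

Both scalings satisfy $\mathcal HX=Z$ and $\mathcal HZ^{-1}=X^{-1}$. Hence

$$\mathcal PX=\mathcal PZ^{-1}=0. \tag{3.1}$$

All results below hold for either scaling.

### 3.2. The algorithms

**Algorithm 3.1** (recomputed matrix [11]).

**Step 0.** Let $\kappa=0$. Choose $\tau\in(0,1)$, $\epsilon>0$ and an interior point $w_0$. Set $k:=0$.

**Step 1.** Stop if $R_k:=R(w_k)\le\epsilon$. Otherwise set $\mu_k:=R_k^{1+\tau}$.

**Step 2.** Set $\hat w_k:=w_k-M(w_k,\mu_k)^{-1}r(w_k,\mu_k)$ and $w_{k+1}:=\hat w_k-M(\hat w_k,\mu_k)^{-1}r(\hat w_k,\mu_k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

Given $w$ and $\mu$, repeated solves with one matrix produce the *inner points*

$$w^0:=w,\qquad w^{j+1}:=w^j-M(w,\mu)^{-1}r(w^j,\mu). \tag{3.2}$$

**Algorithm 3.2** (reused matrix). Choose $\kappa\ge0$ and an integer $\ell\ge2$. Proceed as in Algorithm 3.1, but in Step 2 set $w_{k+1}:=w^\ell$, computed from (3.2) with $(w,\mu)=(w_k,\mu_k)$.

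For $\ell=2$ and $\tau<1/2$, this is the method of [10]. In statements about infinite sequences, the stopping test is ignored.

## 4. Local Convergence without Nondegeneracy

### 4.1. Assumptions and some resulting properties

Let $x^*$ be a stationary point with multiplier set $\Lambda$. After an orthogonal change of basis, $X(x^*)=\operatorname{diag}(\bar X,0)$ with $\bar X\succ0$. In this section and in Appendix A, the subscripts $11$, $12$, $22$ refer to this block partition. Every multiplier has $Z=\operatorname{diag}(0,Z_{22})$. Put $J:=J_g(x^*)$ and $\mathcal Bh:=(\mathcal A(x^*)h)_{22}$.

**Assumption 1.**

- **(A1)** The second derivatives of $f$, $g$ and $X$ are Lipschitz near $x^*$.
- **(A2)** (Mangasarian-Fromovitz condition) $J$ has full row rank, and some $h$ satisfies $Jh=0$ and $\mathcal Bh\succ0$.
- **(A3)** (Strict complementarity) Some multiplier has $Z_{22}\succ0$.

By (A2), $\Lambda$ is compact and $y$ is determined by $Z$. Hence

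$$\phi:=\tfrac\kappa2\|y\|^2-\log\det Z_{22}$$

has a unique minimizer $(y^*,Z^*)$ on $\Lambda$, which we call the *central multiplier*. For $\kappa=0$ it is the analytic center used in [8]. Put $w^*:=[x^*,y^*,Z^*]$ and $V:=(Z^*_{22})^{-1}$.

**Assumption 2** (second-order sufficiency). If $h\ne0$, $Jh=0$ and $\mathcal Bh=0$, then $U:=\mathcal A(x^*)h$ satisfies

$$h^\top\nabla^2_{xx}L(w^*)h+2\operatorname{tr}(U_{12}^\top\bar X^{-1}U_{12}Z^*_{22})>0.$$

Nondegeneracy means that $h\mapsto(Jh,\mathcal Bh)$ is onto. It implies (A2) and uniqueness of the multiplier, so the hypotheses of [10] imply Assumptions 1 and 2. These two assumptions are in force throughout this section.

Let $\mathcal D$ be the space of symmetric matrices $\lambda$ with $\mathcal B^*\lambda\in\operatorname{range}J^\top$. For $\lambda\in\mathcal D$, define $Y\lambda$ by $J^\top Y\lambda+\mathcal B^*\lambda=0$, and put $\iota\lambda:=[0,Y\lambda,\operatorname{diag}(0,\lambda)]$. Then $r(w^*+\iota\lambda,0)=0$. Every point has a unique representation

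$$w=w^*+\iota\lambda+\xi,\qquad\lambda\in\mathcal D,\quad\xi\perp\iota\mathcal D.$$

Indices on $\lambda$ and $\xi$ follow those on $w$, and we write $\Delta w=\iota\Delta\lambda+\Delta\xi$.

Give $\mathcal D$ the inner product $(\lambda,\lambda'):=\operatorname{tr}(V\lambda V\lambda')$, with norm $|\cdot|$. Let $Y^\top$ be the corresponding adjoint of $Y$. Define $\Pi E\in\mathcal D$ by $(\Pi E,\lambda)=\langle E,\lambda\rangle$ for all $\lambda\in\mathcal D$. Regarding $\phi$ as a function of $\lambda$, we have

$$\Pi(V\lambda V)=\lambda,\qquad \Pi\mathcal B=-Y^\top J,\qquad \nabla\phi(\lambda)=\kappa Y^\top(y^*+Y\lambda)-\Pi(Z^*_{22}+\lambda)^{-1}. \tag{4.1}$$

Since $\nabla\phi(0)=0$, it follows that

$$\nabla\phi(\lambda)=\lambda+\kappa Y^\top Y\lambda+O(|\lambda|^2). \tag{4.2}$$

**Lemma 4.1.** *The kernel of $M_0(w^*)$ is $\iota\mathcal D$. For $w$ near $w^*$, $\lambda'\in\mathcal D$ and $\xi'\perp\iota\mathcal D$,*

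$$M_0(w)\iota\lambda'=O(\|\xi\||\lambda'|),\qquad \|M_0(w)\xi'\|\asymp\|\xi'\|,$$

$$r(w,0)=M_0(w^*)\xi+O\big((|\lambda|+\|\xi\|)\|\xi\|\big),\qquad R(w)\asymp\|\xi\|.$$

*Proof.* Suppose that $M_0(w^*)[h,y',D]=0$, and let $U=\mathcal A(x^*)h$. The last two rows give $Jh=0$, $D_{11}=0$, $U_{22}=0$ and $D_{12}=-\bar X^{-1}U_{12}Z^*_{22}$. Multiplying the first row by $h^\top$ shows that the form in Assumption 2 vanishes. Thus $h=0$, and then $[h,y',D]\in\iota\mathcal D$.

Conversely, differentiating $r(w^*+\iota\lambda,0)=0$ gives $M_0(w^*+\iota\lambda)\iota\lambda'=0$. The estimates now follow from the Lipschitz continuity of $M_0$, by expansion at $w^*+\iota\lambda$. $\square$

We take starting points from

$$\Theta(\zeta):=\{w:\ \|w-w^*\|\le\zeta,\ \ \|r(w,\eta)\|\le\zeta\eta\text{ for some }\eta\in(0,\zeta]\}.$$

For small $\eta$, this residual condition is weaker than the condition $\|r(w,\eta)\|\le\eta^{1+\rho}$ of [10].

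To see that $\Theta(\zeta)$ is nonempty, consider the map $[q_1,q_2,Q]\mapsto Y^\top q_2+\Pi E$, where $Z^*_{22}\circ E=Q_{22}$. By (4.1), it is onto $\mathcal D$ and vanishes on the range of $M_0(w^*)$. Counting dimensions shows that its kernel equals this range. It sends $[0,-\kappa y^*,I]$ to $-\nabla\phi(0)=0$. Hence $M_0(w^*)\dot w=[0,-\kappa y^*,I]$ has a solution, and $r(w^*+\eta\dot w,\eta)=O(\eta^2)$.

The iterates can leave $\Theta(\zeta)$, so the analysis needs a larger region. Put

$$\pi(w,\eta):=\|g(x)+\kappa\eta y^*\|+\|X_{22}-\eta V\|+\|Z_{11}-\eta\bar X^{-1}\|.$$

We call $w$ *$(\eta,e,\delta)$-central* if

$$0<\eta\le e,\qquad e^2\le\delta\eta,\qquad\|\xi\|\le e,\qquad|\lambda|\le\delta,\qquad\pi(w,\eta)\le\delta\eta.$$

These conditions imply $e\le\delta$, but they allow $e/\eta$ to be large. In Lemmas 4.2–4.5, $w$ is such a point, $\delta$ is small, and $\bar Z:=Z^*_{22}+\lambda$. The first of these lemmas is proved in Appendix A.

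**Lemma 4.2.** *The point $w$ is interior. The blocks $11$, $12$, $22$ of $\eta Z^{-1}$ are $O(1)$, $O(e)$ and $\eta\bar Z^{-1}+O(e^2)$. For all $U\in\mathbf S^p$,*

$$\|(\mathcal PU)_{11}\|\le C\big(e\|U\|+(e^2/\eta)\|U_{22}\|\big), \tag{4.3}$$

$$\|(\mathcal PU)_{22}\|\le C\big(e^2\|U_{11}\|+e\|U_{12}\|+\delta\|U_{22}\|\big), \tag{4.4}$$

$$\|\mathcal PU\|\le C\big(\delta\|U\|+(e/\eta)\|U_{22}\|\big). \tag{4.5}$$

**Lemma 4.3.** *Let $E$ be symmetric, $\lambda'\in\mathcal D$ and $F:=\bar Z\circ E+X_{22}\circ\lambda'$. Then*

$$\|E\|+\eta|\lambda'|\le C(|\Pi E|+\|F\|),\qquad|\eta\lambda'+\Pi E|\le C(\delta|\Pi E|+\|F\|).$$

*Proof.* Since $Z^*_{22}\circ(V\lambda'V)=V\circ\lambda'$, centrality gives

$$E+\eta V\lambda'V=O\big(\|F\|+\delta(\|E\|+\eta|\lambda'|)\big).$$

Applying $\Pi$ gives the same bound for $\Pi E+\eta\lambda'$. This bounds first $\eta|\lambda'|$ and then $\|E\|$. Absorbing the terms with the factor $\delta$ yields the first inequality, and substituting it back yields the second. $\square$

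**Lemma 4.4.** *Let $\mu=\sigma\eta$, where $0<\sigma\le1$ and $\kappa\sigma$ is small. Suppose that $M(w,\mu)\Delta w=q=[q_1,q_2,Q]$, and put $N:=\|q_2\|+\|Q_{22}\|$. Then*

$$\|\Delta\xi\|\le C\big(\|q\|+(e/\eta)N\big),\qquad\|\mathcal B\Delta x\|+\eta|\Delta\lambda|\le C(N+e\|q\|).$$

*In particular, $M(w,\mu)$ is nonsingular.*

*Proof.* Denote the two left-hand sides by $N_1$ and $N_2$. We have $\Delta X_{22}=\mathcal B\Delta x+O(eN_1)$ and

$$(X\circ\Delta Z+Z\circ\Delta X)_{22}=\bar Z\circ\mathcal B\Delta x+X_{22}\circ\Delta\lambda+O(eN_1). \tag{4.6}$$

By (4.4), $(\mathcal P\Delta X)_{22}=O(eN_1+\delta N_2)$. The second row and (4.1) give $|\Pi\mathcal B\Delta x|\le C(N+eN_1+\kappa\sigma N_2)$. Lemma 4.3 with $E=\mathcal B\Delta x$ therefore gives, after absorption,

$$N_2\le C(N+eN_1).$$

Lemma 4.1 and (4.5), applied to the whole system, give

$$N_1\le C\big(\|q\|+(e/\eta)N_2+\delta N_1\big).$$

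Substitute the first inequality into the second and use $e^2/\eta\le\delta$. Both assertions follow. $\square$

### 4.2. Analysis of one iteration

**Lemma 4.5.** *Let $\mu=\sigma\eta$ be as in Lemma 4.4, and suppose that $e^2\le\delta\mu$. Put $\gamma:=|\lambda|+e^2/\mu\le2\delta$. For $1\le j\le\ell$, the inner points satisfy the following.*

(a) $\|\xi^j\|\le Ce$, $\ \pi(w^j,\mu)\le C\gamma\mu\ $ *and* $\ |\lambda^j-\lambda|\le C\sigma\gamma$.

(b) $|\lambda^j-\lambda+j\sigma\nabla\phi(\lambda)|\le C\sigma\big((\delta+(\kappa+j-1)\sigma)|\lambda|+e^2/\mu\big)$.

(c) *If $j\ge2$ or $\sigma=1$, then $\|r(w^j,\mu)\|\le C\delta e$.*

*Proof.* Let $0\le j<\ell$. We prove the assertions for $j+1$, assuming them for $j$ if $j\ge1$. Put

$$\Delta w:=w^{j+1}-w^j,\qquad d^i:=x^i-x^*,\qquad E^i:=\mathcal Bd^i-\mu\bar Z^{-1}.$$

We have $r(w^j,\mu)=O(e)$. Its second component and the $22$ block of its third component are $O(\eta)$. Lemma 4.4 thus gives $\Delta\xi=O(e)$ and $\Delta X_{22}=O(\eta)$. Hence $\xi^{j+1}=O(e)$, and

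$$X(x^i)_{22}-\mu V=E^i+O(\gamma\mu)\qquad(i=j,\,j+1). \tag{4.7}$$

In particular, $E^j=O(\gamma\mu)$ and $\mathcal Bd^j=O(\mu)$ if $j\ge1$.

The second row of (3.2), and the $11$ block of its third row together with (4.3), give

$$Jd^{j+1}=-\kappa\mu(y^*+Y\lambda^{j+1})+O(e^2),\qquad\bar X\circ Z_{11}^{j+1}=\mu I+O(e^2). \tag{4.8}$$

By (4.1), the first relation implies

$$\Pi E^{j+1}=\mu\nabla\phi(\lambda)+O\big(e^2+\kappa\sigma(\gamma\mu+\eta|\Delta\lambda|)\big). \tag{4.9}$$

Next, $(X(x^j)\circ Z^j)_{22}=\mathcal Bd^j\circ(\bar Z+\lambda^j-\lambda)+O(e^2)$. By (4.6), the $22$ block of the third row reads

$$F:=\bar Z\circ E^{j+1}+X_{22}\circ\Delta\lambda=-(\mathcal P\Delta X)_{22}-\mathcal Bd^j\circ(\lambda^j-\lambda)+O(e^2).$$

If $j\ge1$, we apply (4.4) to $\Delta X$, whose $22$ block is $E^{j+1}-E^j+O(e^2)$. If $j=0$, we use (3.1) to write $\mathcal P\Delta X=\mathcal PU$ with $U:=X+\Delta X-\mu Z^{-1}$. By Lemma 4.2, the blocks of $U$ are $O(1)$, $O(e)$ and $E^1+O(e^2)$, and we apply (4.4) to $U$. In both cases,

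$$F=O\big(e^2+\delta\|E^{j+1}\|+(\delta+j\sigma)\gamma\mu\big). \tag{4.10}$$

Insert (4.9) and (4.10) into the first inequality of Lemma 4.3. Since $\delta$ and $\kappa\sigma$ are small, we obtain $\|E^{j+1}\|+\eta|\Delta\lambda|\le C\gamma\mu$. With (4.7) and (4.8), this proves (a). The second inequality of Lemma 4.3 then gives

$$|\eta\Delta\lambda+\mu\nabla\phi(\lambda)|\le C\big(e^2+(\delta+(\kappa+j)\sigma)\gamma\mu\big).$$

Dividing by $\eta$ and adding the bound for $j$ proves (b).

For (c), note that

$$r(w^{j+1},\mu)=\big(r(w^{j+1},0)-r(w^j,0)-M_0(w)\Delta w\big)-[0,0,\mathcal P\Delta X].$$

The first term is $O(\delta e)$ by Lemma 4.1. If $j\ge1$ or $\sigma=1$, both $X(x^j)_{22}$ and $X(x^{j+1})_{22}$ equal $\mu V+O(\delta\mu)$. Then $\Delta X_{22}=O(\delta\mu)$, and (4.5) gives $\mathcal P\Delta X=O(\delta e)$. $\square$

### 4.3. Proof of the upper bounds

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and fix $\kappa\ge0$, $\tau\in(0,1)$ and $\ell\ge2$. If $\zeta$ is small and $w_0\in\Theta(\zeta)$, then Algorithm 3.2 is well defined, all its inner points are interior, and $w_k$ converges to a KKT point. Moreover,*

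$$\frac{R_{k+1}}{R_k}\to0,\qquad\|x_k-x^*\|\le CR_k,\qquad R_k\le\Big(\frac{C\log(k+1)}k\Big)^{k/(1+\tau)}\quad(k\ge1).$$

*In particular, (1.2) holds.*

*Proof.* Let $\mu_{-1}:=\eta$, with $\eta$ as in the definition of $\Theta(\zeta)$. Put $\nu:=\min\{\tau,1-\tau\}$ and

$$\sigma_k:=\frac{\mu_k}{\mu_{k-1}},\qquad\gamma_k:=|\lambda_k|+R_k^\nu,\qquad\delta_k:=|\lambda_k|+\|\xi_k\|^\nu+\frac{\pi(w_k,\mu_{k-1})}{\mu_{k-1}}.$$

We have $\|\xi_0\|\asymp R_0=O(\eta)$. Hence, at $w_0$, both $X_{11}\circ Z_{11}$ and $X_{22}\circ Z_{22}$ equal $\eta I+O(\zeta\eta)$. It follows that $\pi(w_0,\eta)=O(\zeta\eta)$, so $\delta_0+\sigma_0=O(\zeta^\nu)$.

Suppose that $\delta_k$ and $\sigma_k$ are small. The definition of $\pi$ forces $\mu_{k-1}\le C\|\xi_k\|$, and we have $R_k^2/\mu_k\le R_k^\nu$. Thus Lemma 4.5 applies with $\eta=\mu_{k-1}$, $e\asymp R_k$, $\delta=O(\delta_k)$ and $\gamma=O(\gamma_k)$. By part (a) and Lemma 4.2, the inner points are interior. Parts (c), (a) and (b) give a constant $C_1$ such that

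$$R_{k+1}\le C_1\delta_kR_k,\qquad\delta_{k+1}\le C_1\gamma_k,\qquad|\lambda_{k+1}|\le(1-\sigma_k)|\lambda_k|+C_1\sigma_kR_k^\nu. \tag{4.11}$$

The last inequality uses $\ell\ge2$ and the following consequence of (4.2):

$$|\lambda-\ell\sigma\nabla\phi(\lambda)|\le\big(1-\ell\sigma+C\sigma(|\lambda|+\sigma)\big)|\lambda|.$$

Since $\sigma_{k+1}=(R_{k+1}/R_k)^{1+\tau}$, we also have $\sigma_{k+1}\le C_1\delta_k$. For small $\zeta$, induction now gives

$$R_k\le2^{-k}R_0,\qquad|\lambda_k|\le|\lambda_0|+C_1R_0^\nu,\qquad\delta_k+\sigma_k=O(\zeta^\nu).$$

So (4.11) holds for all $k$, and we may assume that $\sigma_k\le\nu/2$.

Let $S_k:=\sum_{i=0}^{k-1}\sigma_i$. By (4.11),

$$\exp(S_{k+1})|\lambda_{k+1}|\le\exp(S_k)|\lambda_k|+C_1\exp(S_{k+1})R_k^\nu.$$

The last terms are summable because $\exp(1/2)<2$. Hence $\gamma_k\le C\exp(-S_k)$. Since $\sigma_{k+2}\le C_1^2\gamma_k$ and $S_{k+2}\le S_k+1$, we obtain

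$$\sigma_k\le C\exp(-S_k). \tag{4.12}$$

If $S_k$ is bounded, then $\sigma_k\to0$ by summability. Otherwise $\sigma_k\to0$ by (4.12). In either case $R_{k+1}/R_k\to0$.

Inequality (4.12) also gives $\exp(S_{k+1})-\exp(S_k)\le C$, so $S_k\le\log(1+Ck)$. By the arithmetic-geometric mean inequality,

$$R_k^{1+\tau}=\mu_0\prod_{i=1}^k\sigma_i\le(S_{k+1}/k)^k.$$

This is the stated bound. It gives $\log(1/R_k)\ge(1-o(1))k\log k/(1+\tau)$, and hence (1.2).

Finally, Lemma 4.5 (a) gives $\sum_k|\lambda_{k+1}-\lambda_k|\le C\sum_k\sigma_k\exp(-S_k)<\infty$. Together with $\|x_k-x^*\|\le\|\xi_k\|\asymp R_k$, this proves the remaining assertions. $\square$

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold with $\kappa=0$, and fix $\tau\in(0,1)$. If $\zeta$ is small and $w_0\in\Theta(\zeta)$, then Algorithm 3.1 is well defined, and $w_k\to w^*$ with R-order at least $1+\frac12\min\{\tau,1-\tau\}$. In particular, $K(\epsilon)=O(\log\log(1/\epsilon))$.*

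*Proof.* Keep the preceding notation, and suppose that $\delta_k$ is small and $\sigma_k\le1$. By Lemma 4.5 (a), $\hat w_k$ is $(\mu_k,e,\delta)$-central with $e\asymp R_k$ and $\delta=O(\gamma_k)$. Apply Lemma 4.5 again at $\hat w_k$, now with $\sigma=1$ and $j=1$. Using (4.2) with $\kappa=0$, we obtain

$$R_{k+1}\le C\gamma_kR_k,\qquad\delta_{k+1}\le C\gamma_k,\qquad|\lambda_{k+1}|\le C(\gamma_k^2+R_k^\nu).$$

Thus $\psi_k:=|\lambda_k|+R_k^{\nu/2}$ satisfies $\psi_{k+1}\le C\psi_k^{1+\nu/2}$. For small $\zeta$, the hypotheses persist by induction. The result follows because $R_k+\|w_k-w^*\|\le C\psi_k$. $\square$

## 5. Lower Bounds for Algorithm 3.2

### 5.1. An example and its Newton equations

Let $x=(u,v)$, and consider

$$\text{minimize } v\quad\text{subject to}\quad X(x)=\begin{bmatrix}1&u&0\\u&v&0\\0&0&v\end{bmatrix}\succeq0. \tag{5.1}$$

The solution is $x^*=0$. The multipliers are the positive semidefinite matrices of trace one whose first row is zero, and $Z^*=\operatorname{diag}(0,\frac12,\frac12)$. Assumption 1 holds with $h=(0,1)$. The form in Assumption 2 equals $h_1^2$ for $h=(h_1,0)$, so that assumption holds too.

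The last diagonal entry in (5.1) is the redundant constraint $v\ge0$. Without it the problem is nondegenerate, and the theorem of [10] applies.

The dual feasible block diagonal points form the affine space

$$\mathcal F:=\{w:\ Z=\operatorname{diag}(a,b,1-b)\},$$

with coordinates $(u,v,a,b)$. On this space,

$$R(w)^2=a^2+\tfrac12(a+b)^2u^2+\big(b^2+(1-b)^2\big)v^2. \tag{5.2}$$

For $v>0$ and $\mu>0$, put

$$\beta:=2b-1,\qquad\theta:=b-\frac av,\qquad t:=\frac{u^2}v,\qquad s:=\frac{2\mu}v.$$

We call $w\in\mathcal F$ *admissible* if $u\ne0$, $v>0$ and $\beta/20<\theta<11\beta/20$. Then $\beta>0$, and we define

$$\omega=\omega(w,\mu):=\beta+\frac v\beta+\frac s{\beta^{\ell-2}}+\frac t{\beta^{\ell-1}}.$$

If $\omega$ is small, then $w$ is interior. The matrix $M(w,\mu)$ is then nonsingular, because $\mathcal H$ is positive definite, $\mathcal A$ is injective and $\nabla^2_{xx}L=0$. The next lemma is proved in Appendix B.

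**Lemma 5.1.** *Let $w$ be admissible and $\omega$ small. Then*

$$\mathcal P\Delta X=\chi\begin{bmatrix}c_1u&-c_2&0\\-c_2&-c_1u&0\\0&0&0\end{bmatrix},\qquad\chi:=\theta\Delta u-\frac{bu}v\Delta v,$$

*where $c_1$ and $c_2$ depend only on $w$ and the scaling. We have $c_2=\frac14+O(\omega)$. For HKM, $c_1=\frac12+O(\omega)$, and for NT, $c_1=\frac14+O(\omega)$.*

The third row of (3.2) keeps $Z$ block diagonal, and the first row keeps it dual feasible. So the inner points lie in $\mathcal F$. Denote their coordinates by $(u_j,v_j,a_j,b_j)$, and put $\beta_j:=2b_j-1$. Let $\chi_j$ be the value of $\chi$ for the step $\Delta w=w^{j+1}-w^j$. Put $z_j:=c_1u\chi_j$ and $z_{-1}:=0$. The third row of (3.2) consists of

$$\Delta a+z_j=\mu-a_j,\qquad v\Delta b+b\Delta v-z_j=\mu-v_jb_j,\qquad-v\Delta b+(1-b)\Delta v=\mu-v_j(1-b_j),$$

$$u(\Delta a+\Delta b)+(a+b)\Delta u-2c_2\chi_j=-u_j(a_j+b_j).$$

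Rearranging gives, for all $j\ge0$,

$$a_{j+1}=\mu-z_j,\qquad v_{j+1}=2\mu+z_j, \tag{5.3}$$

$$\beta_{j+1}=(1-s)\beta_j+\frac2v\big((1-b)z_j+(b-b_j)z_{j-1}\big), \tag{5.4}$$

$$(a+b)u_{j+1}=2c_2\chi_j-u(\Delta a+\Delta b)+(a+b-a_j-b_j)u_j. \tag{5.5}$$

**Lemma 5.2.** *Let $w$ be admissible, let $\mu>0$, and let $\omega$ be small.*

(a) *If $u^2\le\mu$, then $a_1>0$. If $a_1>0$, then $u^2\le9\mu$.*

(b) *If $a_1>0$, then $w^+:=w^\ell$ is admissible, and*

$$u^+=\tfrac12(-\theta)^{\ell-1}u\,(1+O(\omega)),\qquad v^+=2\mu(1+O(\omega)),$$

$$\beta^+=(1-s)^\ell\beta+O(t),\qquad\theta^+=\tfrac12\beta^++O(\beta u^2/\mu).$$

*In particular, $\beta^+=\beta(1+O(\omega))$ and $t^+\le C\beta^{2\ell-2}u^2/\mu$.*

*Proof.* We show by induction that, for $0\le j<\ell$,

$$u_{j+1}\text{ and }\chi_j\text{ both equal }\tfrac12(-\theta)^ju\,(1+O(\omega)),\qquad\beta_{j+1}=(1-s)^{j+1}\beta+O(t). \tag{5.6}$$

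The assertion on $\beta_{j+1}$ follows from (5.4) once $\chi_i=O(|u|)$ for $i\le j$. Note also that $2c_2/(a+b)=1+O(\omega)$.

For $j=0$ we have $\Delta v=(s-1)v+z_0$. The definition of $\chi$ and (5.3)–(5.5) give

$$\chi_0=\theta(u_1-u)+b(1-s)u-bc_1t\chi_0,\qquad u_1=\chi_0+O\big(\omega(|u|+|\chi_0|)\big).$$

These relations imply (5.6).

Now let $1\le j<\ell$. Then $\Delta v=-\Delta a=z_j-z_{j-1}$, where $z_{j-1}=O(u^2)$. Hence $u\Delta v/v$, $u\Delta a$ and $u\Delta b$ are all $O((s\beta+t)|u|+t|\chi_j|)$. Moreover, $a+b-a_j-b_j=O(v+s\beta+t)$. Therefore

$$\chi_j=\theta(u_{j+1}-u_j)+O\big((s\beta+t)|u|+t|\chi_j|\big),$$

$$u_{j+1}=(1+O(\omega))\chi_j+O\big(v|u_j|+(s\beta+t)|u|\big).$$

By admissibility and the definition of $\omega$,

$$v\le C\omega\theta,\qquad(s\beta+t)|u|\le\omega\beta^{\ell-1}|u|\le C\omega\theta|u_j|.$$

So $u_{j+1}$ and $\chi_j$ both equal $-\theta u_j(1+O(\omega))$, which proves (5.6).

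Part (a) follows from $a_1=\mu-z_0$ and $z_0=\frac12c_1u^2(1+O(\omega))$.

If $a_1>0$, then $0<z_0<\mu$. Since $z_{\ell-1}=(-\theta)^{\ell-1}z_0(1+O(\omega))$, equation (5.3) gives the formula for $v^+$ and

$$\theta^+-\frac{\beta^+}2=\frac{3z_{\ell-1}}{2v^+}=\frac34(-\theta)^{\ell-1}\frac{z_0}\mu(1+O(\omega)).$$

If $\ell\ge3$, then $\theta^+/\beta^+=\frac12+O(\omega)$. If $\ell=2$, this ratio is at most $\frac12$ and at least $\frac12-\frac34\cdot\frac{11}{20}-O(\omega)=\frac7{80}-O(\omega)$. In both cases $w^+$ is admissible. $\square$

### 5.2. Proof of the lower bounds

From now on, subscripts count outer iterations, and $\omega_k:=\omega(w_k,\mu_k)$.

**Theorem 5.1.** *Fix $\tau\in(0,1)$ and $\ell\ge2$, and put $\alpha:=(\ell-1)(1+\tau)$. There is $c>0$ with the following property. If $w_0$ is admissible and $\omega(w_0,R(w_0)^{1+\tau})<c$, then Algorithm 3.2 applied to (5.1) is well defined, and*

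$$\frac{R_{k+1}}{R_k}\sim\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\sim(\ell\alpha k)^{-1/(1+\tau)},\qquad K(\epsilon)\sim(1+\tau)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

*Moreover, $k^{1/\alpha}\|w_k-w^*\|$ has a finite positive limit.*

*Proof.* We first show that the hypotheses of Lemma 5.2 persist. Suppose that $w_k$ is admissible and $\omega_k$ is small. By (5.2), $R_k\asymp|u_k|+v_k$. Hence

$$u_k^2/\mu_k\le C|u_k|^{1-\tau},\qquad t_k\le Cs_k|u_k|^{1-\tau}. \tag{5.7}$$

Since $|u_k|=\sqrt{t_kv_k}\le\omega_k$, we have $u_k^2\le\mu_k$. Lemma 5.2 now shows that $w_{k+1}$ is admissible and that

$$\frac{R_{k+1}}{R_k}\le C(\beta_k^{\ell-1}+s_k)\le C\omega_k\beta_k^{\ell-2},\qquad s_{k+1}=\Big(\frac{R_{k+1}}{R_k}\Big)^{1+\tau}(1+O(\omega_k)). \tag{5.8}$$

The last three terms of $\omega_{k+1}$ are therefore $O(\omega_k^2)$, $O(\omega_k^{1+\tau})$ and $O(|u_k|^{1-\tau})$. Thus

$$|u_{k+1}|\le\tfrac12|u_k|,\qquad\beta_{k+1}\le\beta_k+C|u_k|^{1-\tau},\qquad\omega_{k+1}\le\beta_{k+1}+\tfrac12\omega_k+C|u_k|^{1-\tau}. \tag{5.9}$$

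For small $c$, induction gives $\omega_k=O(c^{1-\tau})$ for all $k$.

Next we identify the dominant terms. We have $R_{k+1}/R_k=O(\omega_k)$, whereas $\beta_{k+1}/\beta_k=1+O(\omega_k)$. Hence $R_k^\nu/\beta_k^{\ell-1}\to0$, where $\nu=\min\{\tau,1-\tau\}$. By (5.7) and Lemma 5.2,

$$\beta_{k+1}=\beta_k\big((1-s_k)^\ell+o(s_k)\big),\qquad\theta_k\sim\beta_k/2, \tag{5.10}$$

$$\frac{v_{k+1}}{|u_{k+1}|}\le C\frac{R_k^\tau}{\beta_k^{\ell-1}}\Big(1+\frac{v_k}{|u_k|}\Big).$$

The last inequality shows that $v_k/|u_k|\to0$. So $R_k\asymp|u_k|$ and $s_{k+1}\asymp\beta_k^\alpha$ for large $k$. By (5.10), $\beta_k$ is eventually decreasing and cannot have a positive limit. Therefore $\beta_k\to0$, and (5.9) gives $\omega_k\to0$.

It follows that $R_k\sim|u_k|/\sqrt8$ and $\|x_k-x^*\|\sim|u_k|$. Lemma 5.2 and (5.8) give

$$R_{k+1}/R_k\sim2^{-\ell}\beta_k^{\ell-1},\qquad s_k\sim A\beta_k^\alpha,\qquad A:=2^{-\ell(1+\tau)}.$$

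Now (5.10) reads $\beta_{k+1}=\beta_k(1-(\ell A+o(1))\beta_k^\alpha)$. Hence $\beta_{k+1}^{-\alpha}-\beta_k^{-\alpha}\to\ell\alpha A$, and

$$A\beta_k^\alpha\sim\frac1{\ell\alpha k}.$$

This proves the assertion on the ratios. Summing their logarithms gives $\log(1/R_k)\sim k\log k/(1+\tau)$, which yields the formula for $K(\epsilon)$. The last assertion follows from $\|w_k-w^*\|\sim\beta_k/\sqrt2$. $\square$

The starting points in Theorem 5.1 form an open subset of $\mathcal F$. For explicit ones, take

$$a=\eta,\qquad v=2\eta,\qquad b=\tfrac12(1+\beta),\qquad0<|u|\le\eta\beta, \tag{5.11}$$

with small $\beta,\eta>0$. Then $\theta=\beta/2$, $\|r(w,\eta)\|\le2\eta\beta$ and

$$\omega_0\le\beta+2\eta/\beta+C\eta^\tau\beta^{2-\ell}+\eta\beta^{3-\ell}.$$

If we fix $\beta$ and then take $\eta$ sufficiently small, Theorems 4.1, 4.2 and 5.1 all apply to the same point. For $\ell=2$, we may instead take $\beta=\eta^\rho/2$ with any fixed $\rho\in(0,1)$. Then $\omega_0\to0$ as $\eta\to0$, and $\|r(w,\eta)\|\le\eta^{1+\rho}$. Thus the narrower starting condition of [10] does not prevent the slow convergence.

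The last theorem allows arbitrary barrier parameters, including adaptively chosen ones.

**Theorem 5.2.** *Fix $\ell\ge2$. There is $c>0$ with the following property. Apply Algorithm 3.2 to (5.1) from an admissible point $w_0$, with the rule for $\mu_k$ replaced by any positive numbers such that*

$$\omega(w_0,\mu_0)\le c,\qquad\sum_{k\ge1}\sqrt{\mu_k/\mu_{k-1}}\le c\beta_0^{\ell-2}.$$

*Then the first inner point of some iteration is not interior.*

*Proof.* Suppose the contrary, and put $\sigma_k:=\mu_k/\mu_{k-1}$. We claim that every $w_k$ is admissible, with $\beta_0/2\le\beta_k\le2\beta_0$ and $\omega_k=O(c)$.

Assume this up to index $k$. By Lemma 5.2, $w_{k+1}$ is admissible, and for $1\le i\le k+1$,

$$v_i\le3\mu_0\le v_0,\qquad s_i\le2\sigma_i,\qquad t_i\le C\beta_0^{2\ell-2}. \tag{5.12}$$

For $1\le i\le k$, the inequality $u_i^2\le9\mu_i$ also gives $t_i\le9\sigma_i$. The geometric mean of the two bounds on $t_i$ gives $t_i\le C\beta_0\sqrt{\sigma_i}$. Hence $|\beta_{i+1}-\beta_i|\le C\beta_0\sqrt{\sigma_i}$. Since also $|\beta_1-\beta_0|\le Cc\beta_0$, summation yields $|\beta_{k+1}-\beta_0|\le Cc\beta_0$. With (5.12), this proves the claim for $k+1$, with constants independent of $k$.

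Lemma 5.2 now gives $|u_{k+1}|\ge\frac14(\beta_0/40)^{\ell-1}|u_k|$ for all $k$. So $u_k$ decreases at most geometrically. This contradicts $u_k^2\le9\mu_k$, because $\sigma_k\to0$. $\square$

For example, fix $C_0>0$ and $q>1$. Start from either family of points described after (5.11), with $\mu_{-1}=\eta$ sufficiently small. Then no sequence satisfying $\mu_k\le C_0\mu_{k-1}^q$ for all $k\ge0$ keeps all inner points interior.

## 6. Concluding Remarks

Under Assumptions 1 and 2, the method of [10] retains local Q-superlinear convergence of the KKT residual. In the worst case it has no order above one, and its primal-dual iterates converge sublinearly. The iteration bound (1.2) is sharp, while recomputing the matrix gives a doubly logarithmic bound.

The lower bounds are worst-case results for full steps and a fixed number of solves. They do not cover methods that increase $\ell$ during the run, or that insert iterations with an unchanged barrier parameter infinitely often.

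## References

[1] J.F. Bonnans and C.C. Gonzaga: Convergence of interior point algorithms for the monotone linear complementarity problem. *Mathematics of Operations Research*, **21** (1996), 1–25.

[2] C.C. Gonzaga and J.F. Bonnans: Fast convergence of the simplified largest step path following algorithm. *Mathematical Programming*, **76** (1997), 95–115.

[3] C.C. Gonzaga and R.A. Tapia: On the quadratic convergence of the simplified Mizuno-Todd-Ye algorithm for linear programming. *SIAM Journal on Optimization*, **7** (1997), 66–85.

[4] M. Kojima, M. Shida, and S. Shindoh: Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. *Mathematical Programming*, **80** (1998), 129–160.

[5] Z.-Q. Luo, J.F. Sturm, and S. Zhang: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM Journal on Optimization*, **8** (1998), 59–81.

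[6] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026).

[7] T. Okuno: Local convergence of primal-dual interior point methods for nonlinear semidefinite optimization using the Monteiro-Tsuchiya family of search directions. arXiv:2009.03020 (2020).

[8] T. Okuno: Analysis of the primal-dual central path for nonlinear semidefinite optimization without the nondegeneracy condition. arXiv:2210.00838 (2022).

[9] D. Ralph and S.J. Wright: Superlinear convergence of an interior-point method despite dependent constraints. *Mathematics of Operations Research*, **25** (2000), 179–194.

[10] Y. Yamakawa and N. Yamashita: A two-step primal-dual interior point method for nonlinear semidefinite programming problems and its superlinear convergence. *Journal of the Operations Research Society of Japan*, **57** (2014), 105–127.

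[11] H. Yamashita and H. Yabe: Local and superlinear convergence of a primal-dual interior point method for nonlinear semidefinite programming. *Mathematical Programming*, **132** (2012), 1–30.

[12] H. Yamashita, H. Yabe, and K. Harada: A primal-dual interior point method for nonlinear semidefinite programming. *Mathematical Programming*, **135** (2012), 89–121.

## Appendix A.

*Proof of Lemma 4.2.* Put $\Gamma:=\operatorname{diag}(\eta^{-1/2}I,I)$, $D:=\operatorname{diag}(\bar X^{-1},Z^*_{22})$ and

$$\tilde X:=\eta^{-1}\Gamma^{-1}X\Gamma^{-1},\qquad\tilde Z:=\Gamma Z\Gamma.$$

Split the pair $(\tilde X,\tilde Z)$ into its block diagonal part $A$ and its off-diagonal part $B$. Centrality gives $A=(D^{-1},D)+O(\delta)$ and $B=O(e/\sqrt\eta)=O(\sqrt\delta)$. Hence $w$ is interior.

Let $S$ be one of $Z$, $\eta X^{-1}$ and $\sqrt\eta\,W^{-1}$. Then $\Gamma S\Gamma=\Psi(\tilde X,\tilde Z)$, where $\Psi$ is, respectively, $\tilde Z$, $\tilde X^{-1}$, or the positive definite solution of $\Psi\tilde X\Psi=\tilde Z$. Each of these maps is smooth, satisfies $\Psi(D^{-1},D)=D$, and commutes with conjugation by $\operatorname{diag}(I,-I)$. The block diagonal part of $\Psi(A+B)$ is therefore

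$$\tfrac12\big(\Psi(A+B)+\Psi(A-B)\big)=\Psi(A)+O(e^2/\eta),$$

and its off-diagonal part is $O(e/\sqrt\eta)$. Thus

$$S=\begin{bmatrix}\eta\bar X^{-1}+O(\eta\delta)&O(e)\\O(e)&Z^*_{22}+O(\delta)\end{bmatrix}.$$

The same expansion for $\tilde Z^{-1}$, together with $Z_{22}=\bar Z+O(e)$, proves the assertion on $\eta Z^{-1}$.

For either scaling, $\mathcal HU=(S_1US_2+S_2US_1)/(2\eta)$ with $S_1,S_2$ of the above form. Put $F_i:=XS_i/\eta-I$ and $G_i:=S_i-Z$. Then $\mathcal PU$ is the symmetric part of

$$\tfrac12(F_1US_2+F_2US_1+UG_1+UG_2).$$

Write $n_1,n_0,n_2$ for the norms of $U_{11},U_{12},U_{22}$. Block multiplication gives the blockwise bounds

$$F_i=O\begin{bmatrix}\delta&e/\eta\\e&\delta\end{bmatrix},\qquad G_i=O\begin{bmatrix}\eta\delta&e\\e&\delta\end{bmatrix},\qquad US_i=O\begin{bmatrix}\eta n_1+en_0&en_1+n_0\\\eta n_0+en_2&en_0+n_2\end{bmatrix}.$$

Using $\eta\le e\le\delta$ and $e^2\le\delta\eta$, we find that each of the four products is

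$$O\begin{bmatrix}\eta\delta n_1+en_0+(e^2/\eta)n_2&en_1+\delta n_0+(e/\eta)n_2\\e(n_1+n_0+n_2)&e^2n_1+en_0+\delta n_2\end{bmatrix}.$$

This proves (4.3)–(4.5). $\square$

## Appendix B.

*Proof of Lemma 5.1.* Both scalings respect the two diagonal blocks of (5.1), and $\mathcal P$ vanishes on the scalar block. Let $X$, $Z$ and $U=\Delta X$ now denote the leading $2\times2$ blocks, and put $d:=\det X=v(1-t)$.

**(i) HKM.** Direct multiplication gives

$$\mathcal HU=\frac1d\begin{bmatrix}-ua\Delta u&\frac12((a+vb)\Delta u-ub\Delta v)\\\frac12((a+vb)\Delta u-ub\Delta v)&b\Delta v-ub\Delta u\end{bmatrix},$$

$$\mathcal PU=\frac\chi{4(1-t)}\begin{bmatrix}2u&v-1\\v-1&-2u\end{bmatrix}.$$

Hence $c_1=1/(2(1-t))$ and $c_2=(1-v)/(4(1-t))$.

**(ii) NT.** Let $\varrho_1,\varrho_2$ be the eigenvalues of $XZ$, and put

$$N:=(\sqrt{\varrho_1}+\sqrt{\varrho_2})^2=a+vb+2\sqrt{abd},\qquad Q:=\begin{bmatrix}ua&v\theta/2\\v\theta/2&-ub\end{bmatrix}.$$

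Then $\langle Q,X\rangle=\langle Q,Z^{-1}\rangle=0$, $\langle Q,U\rangle=v\chi$ and $(\varrho_1-\varrho_2)^2=-4\det Q>0$.

Choose $T$ with $TXT^\top=I$ and $T^{-\top}ZT^{-1}=\operatorname{diag}(\varrho_1,\varrho_2)$. In these coordinates, the two operators $\mathcal H$ agree on the diagonal entries. They multiply the off-diagonal entry by $(\varrho_1+\varrho_2)/2$ for HKM and by $\sqrt{\varrho_1\varrho_2}$ for NT. The difference of these factors is $(\varrho_1-\varrho_2)^2/(2N)$.

By the two orthogonality relations, $T^{-\top}QT^{-1}$ has zero diagonal. The square of its off-diagonal entry is $-d\det Q=d(\varrho_1-\varrho_2)^2/4$. Consequently,

$$\mathcal H_{\rm NT}U=\mathcal H_{\rm HKM}U-\frac{\langle Q,U\rangle}{Nd}Q=\mathcal H_{\rm HKM}U-\frac\chi{(1-t)N}Q.$$

The matrix $X\circ Q$ has diagonal entries $\pm u(a+vb)/2$ and off-diagonal entry $\frac14((1+v)v\theta+2u^2(a-b))$. So $\mathcal PU$ has the asserted form, with

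$$c_1=\frac1{2(1-t)}\Big(1-\frac{a+vb}N\Big),\qquad c_2=\frac1{4(1-t)}\Big(1-v+\frac{(1+v)v\theta+2u^2(a-b)}N\Big).$$

Finally, $a/v$ and $b$ both equal $\frac12+O(\omega)$, so $N/v=2+O(\omega)$. Therefore $c_1$ and $c_2$ both equal $\frac14+O(\omega)$. $\square$
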